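\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\RRSD}{\texttt{RRSD}}

\title{Sequential Blocked Matching: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential blocked matching (SBM), a planner who sees only the rankings
of $n$ agents repeatedly matches them to $s\ge n$ services, and each match
occupies its service for up to $d$ time steps. The main guarantee of Bishop,
Chan, Mandal and Tran-Thanh is that repeated random serial dictatorship
(\RRSD) has distortion $O(\sqrt s)$. We show that for unrestricted delays
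this is false, both for \RRSD{} and for every other policy.

We then give a short, self-contained proof of the guarantee in every regime
of $n$, $s$ and $d$ in which it is true. For all horizons, the distortion of
\RRSD{} is at most $\min\{2n,\,5d\sqrt s\}$. The proof uses one charging
lemma twice, and gives the exact worst-case order,
$\min\{n,\,d\sqrt n+\sqrt{ds}\}$. The same lemma shows that the incentive
ratio of \RRSD{} is at least $1/2$. This constant is tight, which corrects
the published value $1-1/e$.
\end{abstract}

\section{Introduction}

Many resources, such as machines, rooms and contractors, are handed out
again and again, and are out of circulation for a while after each use. The
planner who hands them out often knows how users rank them, but not how much
users value them. Bishop, Chan, Mandal and Tran-Thanh \cite{BCMT22}
introduced \emph{sequential blocked matching} (SBM) to study the welfare
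lost in this situation. In their policy \RRSD{}, the agents take turns in a
random order, and each greedily books services over the whole horizon. Their
central result \cite[Theorem~4]{BCMT22} states that with $s$ services this
loses a factor of only $O(\sqrt s)$, just as in one-shot matching.

There is an obstacle to proving this statement in its published generality:
it is false. Take $s$ agents, let agent $i$ have reward $1$ for service $i$
and $0$ for the others, let every delay be $s$, and let the horizon $T$ be a
multiple of $s$. The first agent books her $r$th service at steps
$r,r+s,r+2s,\dots$, for every $r$. All services are then occupied from step
$s$ to step $T$, so nobody else can be matched. The welfare is $T/s$, while
giving each agent her own service yields $T$.

We therefore determine exactly when the guarantee holds, and prove it in all
of those cases by a direct argument.

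\begin{table}[t]
\centering
\caption{Offline SBM with $n\le s$ agents and delays at most $d$, in the
worst case over horizons.}\label{tab:results}
\smallskip
\begin{tabular}{l|cc}\hline
 & Stated in \cite{BCMT22} & Proved here\\ \hline
Distortion of any randomised policy
 & $\Omega(\sqrt s)$ & $\Omega(\min\{n,\sqrt{dn}\})$\\
Distortion of \RRSD
 & $O(\sqrt s)$ & $\Theta(\min\{n,\,d\sqrt n+\sqrt{ds}\})$\\
Worst-case incentive ratio of \RRSD
 & $1-1/e$ (asymptotically) & $1/2$\\ \hline
\end{tabular}
\end{table}

\subsection{Main Contributions}

Let $n$ be the number of agents and $d$ the largest delay allowed.
Table~\ref{tab:results} compares our bounds with the published ones.

\textbf{A Short Proof of the Distortion Bound.}
Theorem~\ref{thm:main} bounds the distortion of \RRSD{} by
$\min\{2n,5d\sqrt s\}$, for every horizon and for delays that may depend on
both the agent and the service. This is $O(\sqrt s)$ when the delays are
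bounded, and also for arbitrary delays when $n=O(\sqrt s)$.
Corollary~\ref{cor:iff} shows that nothing more is true. The argument in
\cite{BCMT22} clones the agents, rescales their rewards, converts schedules
to a setting without blocking, passes through further auxiliary policies,
and then cites the one-shot bound of \cite{FFZ14}. Ours stays in the
original instance and relies on no outside result. It consists of
Appendices~\ref{app:charge} and~\ref{app:main}.

\textbf{Lower Bounds and Incentives.}
One short construction (Theorem~\ref{thm:lower}) gives both lower bounds of
\cite{BCMT22}, and shows that changing the policy cannot restore
$O(\sqrt s)$ distortion for unrestricted delays. Our charging lemma also
gives the correct incentive ratio of \RRSD{} (Theorem~\ref{thm:incentive}).

\subsection{Related Work}

We know of no earlier correction or second proof of the results of
\cite{BCMT22}. The ideas we use come from two areas.

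\textbf{One-Shot Matching and Distortion.}
Filos-Ratsikas, Frederiksen and Zhang \cite{FFZ14} proved that random serial
dictatorship has distortion $\Theta(\sqrt n)$. The plan of our upper bound
is theirs: early agents leave most of an optimal matching intact, and
unit-sum rewards guarantee some welfare in any case. They carry it out by
reducing to nearly binary rewards and changing the normalisation. Adamczyk,
Sankowski and Zhang \cite{ASZ14} instead track the surviving value of the
optimum, using martingales. We track the same quantity with a deterministic
count. Neither paper has blocking. Our lower bound for all policies adapts
the device of grouping agents and favouring the least-served member of each
group \cite[Theorem~3]{CFF15}; see also \cite{FFZ14,ASZ14}.

\textbf{Greedy Scheduling and Blocking Bandits.}
Our lemma is a version of the standard charging argument for greedy interval
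selection, for which Spieksma \cite{Spi98} proved the factor $1/2$. Basu,
Sen, Sanghavi and Shakkottai \cite{BSSS19} showed that a lone greedy agent
asymptotically obtains $1-1/e$ of her optimum. Under matroid constraints,
greedy guarantees only $1/2$ \cite{PC21}. We find the same drop when other
agents have booked first.

\section{Preliminaries}

We use the offline model of \cite{BCMT22}, writing $d$ for their $\tilde D$.
There are $n$ agents, $s\ge n$ services, and time steps $1,\dots,T$. Agent
$i$ has a private reward $\mu_{i,j}\ge0$ for service $j$, where
$\sum_j\mu_{i,j}=1$, and a public delay $D_{i,j}\in\{1,\dots,d\}$.

An \emph{assignment} $(i,j,t)$ matches agent $i$ to service $j$ at step $t$.
It is worth $\mu_{i,j}$, and it \emph{occupies} service $j$ at steps
$t,\dots,t+D_{i,j}-1$. Two assignments \emph{overlap} if they occupy the
same service at some step. A \emph{feasible matching sequence} is a set of
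assignments in which no two overlap and each agent is matched at most once
per step. The \emph{utility} $W_i$ is the total worth of agent $i$'s
assignments, and the \emph{social welfare} is $\sum_iW_i$. We fix a feasible
sequence $M^*$ of maximum welfare, and call its welfare $\opt$.

A \emph{policy} receives the delays and one ranking of the services from
each agent, and returns a possibly random feasible matching sequence. An
agent is \emph{truthful} if she ranks services by nonincreasing
reward.\footnote{Ties may be broken in any way. For fixed reports, all
utilities are continuous in $\mu$, so the ties in our examples can be
removed by an arbitrarily small perturbation.}
We write $\alg$ for the expected welfare of the policy under truthful
reports. Both of the following measures are taken for fixed $n,s,d,T$.

\begin{defn}[\cite{PR06,BCMT22}]
The \emph{distortion} of a policy is the supremum of $\opt/\alg$ over all
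rewards, truthful reports and delays.
\end{defn}

\begin{defn}[\cite{CDZZ12,BCMT22}]
The \emph{incentive ratio} of a policy is the infimum, over instances and
agents, of the agent's expected utility when truthful divided by her
expected utility under her best report, the other reports being
fixed.\footnote{Definition~3 of \cite{BCMT22} prints a maximum, but the
quantity is used there as a worst-case guarantee. We read $0/0$ as $1$.}
\end{defn}

\section{The Offline SBM Setting}

We begin with what no policy can achieve, and then turn to \RRSD{}. The
proofs are in Appendix~\ref{app:proofs}.

\subsection{A Lower Bound on the Distortion of All Policies}

If all agents share a favourite service with a long delay, then almost all
welfare must come from second choices. Rankings do not reveal who values her
second choice, so the planner has to guess.

\begin{thm}\label{thm:lower}
If $T\ge d$, then every policy, deterministic or randomised, has distortion
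at least $\frac1{10}\min\{n,\sqrt{dn}\}$.
\end{thm}

Take $n=s$, as in the lower bounds of \cite{BCMT22}. The case $d=1$ gives
their $\Omega(\sqrt s)$ bound for randomised policies. The case $d=s$ gives
their $\Omega(s)$ bound for deterministic policies, and extends it to
randomised ones.

\subsection{A Charging Lemma for the Greedy Algorithm}

The policy \RRSD{} draws a uniformly random order
$\sigma(1),\dots,\sigma(n)$ of the agents and gives each one turn. On her
turn, agent $i$ goes through the services $j$ in her reported order. For
each $j$, she sweeps through $t=1,\dots,T$ and adds $(i,j,t)$ whenever the
result is feasible. This is the rule of \cite[Section~3.3]{BCMT22}, which
repeatedly takes the earliest feasible step, because an infeasible
assignment never becomes feasible later.

Call a pair $(j,t)$ \emph{open} to agent $i$ if $(i,j,t)$ overlaps no
assignment of an agent preceding her in $\sigma$. A truthful agent misses an
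open pair only because she has already taken something at least as valuable.
The next lemma counts how often this can happen.

\begin{lemma}\label{lem:charge}
Fix $\sigma$, and let $F$ be a set of pairs open to a truthful agent $i$.
Suppose that $F$ has at most $a$ pairs at any one step and, for each service
$j$, at most $b$ pairs with service $j$ in any $D_{i,j}$ consecutive steps.
Then
\[
\sum_{(j,t)\in F}\mu_{i,j}\le(a+b)\,W_i .
\]
\end{lemma}

Taking $F$ to be the outcome of a misreport bounds the gain from lying.

\begin{thm}\label{thm:incentive}
The incentive ratio of \RRSD{} is at least $1/2$. If $n\ge4$, $d\ge7$ and
$T$ is a multiple of $7$, then it is at most $\frac12+\frac7{2(n-1)}$.
\end{thm}

For $n\ge28$ the last expression is below $1-1/e$, however large $T$ is.
Thus the constant in \cite[Theorem~3]{BCMT22} must be replaced by $1/2$.

\subsection{The Distortion of \RRSD}

We use Lemma~\ref{lem:charge} in two ways. Applied to what remains of $M^*$,
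it shows that the early agents do well whenever $\opt$ is large. Applied to
an agent's best open services, it bounds $\alg$ from below regardless of
$\opt$. Balancing the two estimates gives our main theorem. Put
\[
\rho=\max\{d\sqrt n,\ \sqrt{ds}\},
\qquad\text{so that}\qquad \sqrt{ds}\le\rho\le d\sqrt s .
\]

\begin{thm}\label{thm:main}
For every horizon $T$, the distortion of \RRSD{} is at most
$\min\{2n,5\rho\}$. In particular, it is at most $5d\sqrt s$.
\end{thm}

The bound is tight in all three parameters, since agents with long delays
and little to gain can use up services that are valuable to others.

\begin{thm}\label{thm:tight}
If $T\ge nd$, then the distortion of \RRSD{} is at least
$\frac16\min\{n,\rho\}$.
\end{thm}

Hence, in the worst case over $T$, the distortion divided by $\sqrt s$ lies
between $\frac16\min\{\sqrt d,\,n/\sqrt s\}$ and $5\min\{d,\,n/\sqrt s\}$.
This settles the scope of \cite[Theorem~4]{BCMT22}.

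\begin{cor}\label{cor:iff}
On any family of parameters $(n,s,d)$, the distortion of \RRSD{} is
$O(\sqrt s)$ uniformly in $T$ if and only if $\min\{d,\,n/\sqrt s\}$ is
bounded.
\end{cor}

\noindent\textbf{Remark.}
One gap in the published proof is its last step, which applies
\cite[Lemma~4]{FFZ14} to the rescaled rewards $\mu_{i,j}/D_{i,j}$. The
guarantees of \cite{FFZ14} require unit-range or unit-sum rewards, and the
rescaled rewards are in general neither.

\section{Conclusions and Future Work}

A single charging lemma gives tight guarantees for both the distortion and
the incentive ratio of \RRSD{}. The $O(\sqrt s)$ bound holds precisely under
the condition of Corollary~\ref{cor:iff}.

For $n=s$, our results place the best distortion of any policy between the
orders $\min\{s,\sqrt{ds}\}$ and $\min\{s,d\sqrt s\}$, and we leave this gap
open. We have not treated the derandomised policy or the bandit setting of
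\cite{BCMT22}. The regret bounds there are deduced from the two offline
guarantees corrected here, so their approximation factors should be
revisited.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $x=\min\{n,\sqrt{dn}\}$. Distortion is at least $1$, so we may assume
$x\ge2$. Form $m=\lfloor n/q\rfloor$ disjoint groups of
$q=\lfloor x\rfloor$ agents each. Then $q\ge x/2$ and $n/(2x)\le m<s$. Give
service $s$ delay $d$ and all other services delay $1$. Every agent ranks
service $s$ first, and the members of group $g$ rank service $g$ second.
Complete the rankings arbitrarily.

These data fix the distribution of the policy's output. In each group $g$,
choose a member who receives service $g$ at most $T/q$ times in expectation,
and give her reward $1/2$ for each of the services $s$ and $g$. Give every
other agent reward $1$ for service $s$. All reports are now truthful.

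Matching each chosen agent to her second choice at every step gives
$\opt\ge mT/2$. Service $s$ can be assigned at most
$\lceil T/d\rceil\le2T/d$ times, so $\alg\le2T/d+mT/(2q)$. Therefore
\[
\frac{\alg}{\opt}\le\frac4{md}+\frac1q
\le\frac{8x}{dn}+\frac2x\le\frac{10}x .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:charge}}\label{app:charge}

\begin{proof}
Let $(j,t)\in F$, and consider the moment just after agent $i$ tries to add
$(i,j,t)$. No other agent obstructs this assignment. So at that moment she
holds either
\begin{enumerate}
\item[(i)] an assignment at step $t$, of $j$ or of a service she ranks
higher; or
\item[(ii)] an assignment $(i,j,t')$ with $t'<t<t'+D_{i,j}$.
\end{enumerate}
Charge $(j,t)$ to one such assignment, which is worth at least $\mu_{i,j}$.
Each of her assignments is charged at most $a$ times under (i) and at most
$b$ times under (ii).
\end{proof}

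\subsection{Proof of Theorem~\ref{thm:incentive}}

\begin{proof}
Fix $\sigma$. The pairs open to agent $i$ do not depend on her report, so
the pairs she obtains from any report satisfy Lemma~\ref{lem:charge} with
$a=b=1$. They are therefore worth at most twice her truthful utility.
Averaging over $\sigma$ proves the first claim.

For the second claim, let agents $2,\dots,n$ rank services $1,2,3,4$ first,
in this order, with respective delays $7,6,7,4$. Agent $1$ has reward $1/2$
for each of services $4$ and $2$, with $D_{1,4}=2$ and $D_{1,2}=1$. Her
truthful ranking begins $4,2$. All remaining data are arbitrary. Congruences
below are modulo $7$.

Suppose agent $1$ is not first. The first agent takes each service $j\le4$
exactly at the steps $t\equiv j$. This leaves service $2$ unoccupied exactly
at $t\equiv1$, and service $4$ exactly at $t\equiv1,2,3$. As $7$ divides
$T$, every gap is followed by an occupied step, and the gaps are too short
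for agents $2,\dots,n$. If agent $1$ is truthful, she takes service $4$ at
$t\equiv1$ and can never take service $2$, so she earns $T/14$. If her
report begins $2,4$, she takes service $2$ at $t\equiv1$ and service $4$ at
$t\equiv2$, and earns $T/7$.

When agent $1$ is first, she earns at most $T/2$. So the incentive ratio is
at most
\[
\frac{(n-1)T/14+T/2}{(n-1)T/7}=\frac12+\frac7{2(n-1)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Comparing with the optimum.}
Condition on $\sigma(1),\dots,\sigma(k-1)$. Delete from $M^*$ every
assignment that belongs to one of these agents or overlaps one of their
\RRSD{} assignments. Each of them owns at most $T$ assignments of $M^*$.
Each also occupies at most $dT$ service--step pairs under \RRSD{}, and a
given pair is occupied by at most one assignment of $M^*$. Since rewards are
at most $1$, the surviving assignments are worth at least $\opt-2(k-1)dT$.

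Each remaining agent comes next with probability at least $1/n$. If she
does, her surviving assignments are open to her, and
Lemma~\ref{lem:charge} with $a=b=1$ gives her at least half their worth.
Hence $2n\,\E[W_{\sigma(k)}]\ge\opt-2(k-1)dT$. Averaging over
$k=1,\dots,K$, for any $K\in\{1,\dots,n\}$, yields
\begin{equation}\label{eq:opt}
\opt\le\frac{2n}K\,\alg+(K-1)dT .
\end{equation}

\textbf{Using the unit sum.}
Cut agent $i$'s ranking into consecutive blocks of $2d$ services, where the
final blocks may be short or empty. Let $\beta_{i,k}$ be her total reward
for the $k$th block. Her first $n$ blocks contain her best $\min\{s,2dn\}$
services, so $\sum_{k=1}^n\beta_{i,k}\ge\min\{1,dn/s\}$.

Suppose $\sigma(k)=i$. A pair $(j,t)$ is open to her unless an earlier agent
was matched to $j$ at a step $t'$ with $|t-t'|<d$. So at each step, all but
at most $2d(k-1)$ services are open. Her best $2d$ open services at that
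step (all of them, if there are fewer) therefore have total reward at least
$\beta_{i,k}$. Collect these pairs over all $T$ steps, and apply
Lemma~\ref{lem:charge} with $a=2d$ and $b=d$. This gives
$W_i\ge T\beta_{i,k}/(3d)$. Each position has probability $1/n$, so
\begin{equation}\label{eq:floor}
\alg\ge\sum_{i=1}^n\frac1n\sum_{k=1}^n\frac{T\beta_{i,k}}{3d}
\ge\frac T3\min\Bigl\{\frac1d,\frac ns\Bigr\}=\frac{ndT}{3\rho^2}.
\end{equation}

\textbf{Combining the bounds.}
Taking $K=1$ in \eqref{eq:opt} gives $\opt\le2n\,\alg$. Taking
$K=\lceil n/\rho\rceil$ and using \eqref{eq:floor} gives
\[
\opt\le2\rho\,\alg+\frac{ndT}\rho\le5\rho\,\alg .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
Let $m=\lceil nd/\rho\rceil$ and $q=\lceil n/\rho\rceil$. Then $qd\ge m$ and
$m\le\lceil\sqrt n\,\rceil\le n/2+1$. Each agent $i\le m$ is \emph{fast}:
all her delays are $1$, and she has reward $1$ for service $i$. Thus
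$\opt\ge mT$. The other agents are \emph{slow}: all their delays are $d$,
all their rewards are $1/s$, and they rank the services in the order
$1,\dots,s$.

We claim that between turns, every service is either unused or occupied at
all of the steps $d,\dots,T$. Suppose this holds before a turn. A slow agent
cannot take a used service. She takes the first $d$ unused services (all of
them, if there are fewer), the $r$th at steps $r,r+d,r+2d,\dots$, and
nothing else. A fast agent can take used services only before step $d$. She
takes the first unused service in her ranking, if there is one, at every
step where she is still unmatched, and then nothing else. These steps
include $d,\dots,T$. In both cases the claim persists.

It follows that services $1,\dots,m$ are all used once $q$ slow agents have
had their turns. A fast agent who comes later earns at most $d-1$. The
number of slow agents preceding a given fast agent is uniform on
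$\{0,\dots,n-m\}$, so it is less than $q$ with probability at most
$q/(n-m+1)\le2q/n$. The fast agents therefore earn at most $m(2qT/n+d-1)$ in
expectation.

The slow agents receive at most $\min\{nT,\,s\lceil T/d\rceil\}$
assignments, which are worth at most
$T\min\{n/s,1/d\}+1=ndT/\rho^2+1$ in total. Since $T\ge nd$,
\[
\frac{\alg}{\opt}\le\frac{2q}n+\frac{nd}{m\rho^2}+\frac dT
\le\Bigl(\frac2\rho+\frac2n\Bigr)+\frac1\rho+\frac1n
\le\frac6{\min\{n,\rho\}} .\qedhere
\]
\end{proof}

\end{document}
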